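# Budgets Without Foresight: Competitive Budget Maintenance for Kernel SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted stochastic gradient descent (BSGD) trains a kernel SVM in one pass with few support vectors (SVs). Wang, Crammer and Vucetic (2012) bounded its suboptimality by the accumulated weight degradation, which they minimized greedily. We compare online maintenance with the best offline strategy, which knows all $N$ updates in advance and may place its $B$ SVs anywhere.

For every kernel on a finite input set of any size, we give a deterministic online rule that stores $O(B\log^3N\log\log N)$ SVs and never accumulates more degradation than that strategy does on the same updates. The rule calls an exact reduced set solver on expansions of at most this size. Some growth with $N$ is unavoidable: for fixed $B$, in the worst case over kernels, a model larger by a factor $\Theta(\log N/\log\log N)$ is necessary and sufficient for a polylogarithmic competitive ratio.

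For the Gaussian kernel on a bounded box, we remove the solver by storing the model as a tensor train. For i.i.d. data with little mass near the margin, we also give a one-pass tensor-train learner whose expected objective gap is asymptotically at most $1+\varepsilon$ times that of the best classifier with $B$ SVs. Both algorithms use time per example and memory polynomial in $B$, the dimension, the other problem parameters and $\log N$. Neither assumes that the SVs are separated.

**Keywords:** SVM, online learning, learning with budget, reduced sets, competitive analysis, tensor trains

## 1 Introduction

A kernel classifier trained on a long stream cannot keep every example that causes an update. Budgeted algorithms therefore compress the model as they go, and their accuracy depends on how much the compression loses.

Wang, Crammer and Vucetic (2012) made this dependence explicit. They showed that the gap between BSGD and the optimal SVM is controlled by the average gradient error $\bar E$ caused by budget maintenance. They concluded that maintenance should minimize $\bar E$, and proposed to do so one round at a time by removing, projecting or merging SVs. It remained unknown how close an online rule can come to the minimum.

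The difficulty is foresight. An offline strategy knows which SVs will become heavy and which will be cancelled. It can also choose, among many similar ways of merging, the one that suits future updates. Greedy maintenance can be worse by a factor proportional to the stream length.

This paper makes three contributions.

First, we show that a polylogarithmic increase in the budget replaces foresight (Theorem 1). The same construction lets the learner predict with only $B$ SVs and obtain an SVM guarantee in terms of the offline minimum (Theorem 2). The offline strategy is evaluated on the learner's own updates. For smooth losses, at an extra cost depending on the condition number, we also compete with every other budgeted run on the same data (Theorem 3).

Second, we give polynomial-time algorithms for the Gaussian kernel on a box, using tensor trains in place of SV expansions. One competes with offline maintenance on every stream (Theorem 4). The other competes with the best fixed $B$-SV classifier on i.i.d. data under a margin condition (Theorem 5).

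Third, we determine the price of foresight. For fixed $B$ and $L$, in the worst case over kernels, the best competitive ratio with $LB$ SVs is $N^{\Theta(1/L)}$ for $L\ge2$ (Theorem 6). Thus no constant increase in the budget suffices.

Section 2 reviews related work and Section 3 gives the framework. Section 4 states its guarantees, which Section 5 extends to several classes. Section 6 constructs the reduction strategies, Section 7 gives the trade-off between budget and ratio, and Section 8 concludes.

## 2 Related Work

### 2.1 Budgeted Online Algorithms

The Forgetron (Dekel et al., 2008) and bounded online gradient descent (Zhao et al., 2012) have worst-case guarantees. The latter has average regret of order $B^{-1/2}$ on long streams. Projection methods do better when the kernel matrix has a rapidly decaying spectrum (Calandriello et al., 2017; Li and Liao, 2023). Merging has been accelerated by Qaadan and Glasmachers (2018). We know of no earlier guarantee relative to optimal offline maintenance with freely placed SVs.

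### 2.2 Algorithms for Model Reduction

The reduced set problem of Burges (1996) asks for the best short approximation of a given kernel expansion. Linear sketches with a restricted isometry property also give instance-dependent recovery bounds (Bourrier et al., 2014). Their size depends on the complexity of the dictionary, and the guarantees of Gribonval et al. (2021) for Gaussian mixtures assume separated centers. The storage in Theorem 1 is independent of the dictionary when counted in SVs.

### 2.3 Streaming Summaries and Competitive Analysis

Deterministic summaries with instance-dependent error are known for frequency vectors (Misra and Gries, 1982; Berinde et al., 2010) and covariance matrices (Ghashami et al., 2016). Theorem 1 can be read as a counterpart for arbitrary dictionaries and signed updates.

We use resource augmentation (Sleator and Tarjan, 1985), the hierarchical merging of Bentley and Saxe (1980), and Maurey's sampling argument (Pisier, 1981). Stopping when an approximation ceases to improve is an idea used by Frieze and Kannan (1999) and Sohler and Woodruff (2018). Our lower bound is inspired by layered graph traversal (Fiat et al., 1998).

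### 2.4 Low-Rank Methods

Tensor trains and their rounding algorithm are described by Oseledets (2011). Stoudenmire and Schwab (2016) use them as classifiers. Jain et al. (2014) analyze thresholding to a rank larger than that of the target, and Rauhut et al. (2017) study tensor thresholding under restricted isometry assumptions. Our sampled sweep resembles the tomography procedure of Cramer et al. (2010).

## 3 BSGD with Hierarchical Budget Maintenance

### 3.1 BSGD and Its Cost

Let $\Phi:\mathcal X\to\mathcal H$ be the feature map, with $\|\Phi(x)\|\le1$. Let $\Sigma_B$ be the set of linear combinations of at most $B$ features $\Phi(z)$, with $z$ anywhere in $\mathcal X$. Each $\Sigma_B$ is closed under scalar multiplication, and

$$\Sigma_a+\Sigma_b\subseteq\Sigma_{a+b}.\tag{3.1}$$

Write $\operatorname{dist}_B(f)=\inf_{u\in\Sigma_B}\|f-u\|$. A *reduced set solver* returns a minimizer, given $f$ and $B$. Minimizers exist when $\mathcal X$ is finite, for example a set of floating-point vectors. This is our only use of finiteness.

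The stream has known length $N\ge2$, and $K=\lceil\log_2N\rceil$. The instantaneous objective is

$$P_t(w)=\tfrac\lambda2\|w\|^2+\max\{0,1-y_t\langle w,\Phi(x_t)\rangle\}.$$

The update $g_t$ equals $y_t\Phi(x_t)$ if $w_t$ has positive hinge loss, and is zero otherwise. With the Pegasos learning rate $1/(\lambda t)$, BSGD takes the form

$$m_t=m_{t-1}+g_t-E_t,\qquad w_{t+1}=\frac{m_t}{\lambda t},\qquad m_0=w_1=0.\tag{3.2}$$

Here $E_t$ is the gradient error of Wang et al. (2012). We write

$$\operatorname{cost}=\sum_{t=1}^N\|E_t\|=N\bar E,\qquad v_t=\sum_{s\le t}g_s.$$

### 3.2 The Offline Optimum

The least cost attainable with budget $B\ge1$ on the first $t$ updates is

$$\mathrm{OPT}_B(t)=\inf\Big\{\sum_{s\le t}\|u_{s-1}+g_s-u_s\|:\ u_0=0,\ u_1,\dots,u_t\in\Sigma_B\Big\}.$$

This covers removal, projection, merging, and strategies that relocate every SV in every round. For hinge updates, $\operatorname{dist}_B(v_t)\le\mathrm{OPT}_B(t)\le t$.

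Greedy minimization of $\|E_t\|$ is far from this optimum. Take orthonormal features and give the greedy rule any budget $M<N/2$. Present $M$ features twice each, then one new feature $N-2M$ times. The rule discards the new feature every time and pays $N-2M$, whereas $\mathrm{OPT}_1(N)\le2M$.

### 3.3 Hierarchical Maintenance

The online rule does not know the offline model. We therefore ask each compression to avoid moving far from any possible offline model.

**Definition.** A map $\mathcal C$ is an *$(s,\delta)$-reducer* if, for every input $f$ and every $u\in\Sigma_s$,

$$\|\mathcal Cf-u\|^2+\tfrac12\|f-\mathcal Cf\|^2\le(1+\delta)\|f-u\|^2.\tag{3.3}$$

Section 6.1 builds a reducer whose output has $O(s\delta^{-1}\log(4/\delta))$ SVs. Algorithm 1 passes each update through at most $K$ reductions.

> **Algorithm 1: Hierarchical maintenance**
>
> **Input:** a $(4B+1,\delta)$-reducer $\mathcal C$. **Initialize:** an empty stack.
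>
> For $t=1,\dots,N$:
> 1. Push $g_t$ as a summary of level $0$.
> 2. While the top two summaries $f,f'$ have the same level $k$, replace them by $\mathcal C(f+f')$, of level $k+1$.
> 3. Let $m_t$ be the sum of the summaries on the stack.

## 4 Impact of Hierarchical Maintenance on SGD

In this section $\mathcal X$ is finite and the reducer is that of Section 6.1. Storage bounds exclude the workspace of the reduced set solver.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/(4K^2)$. Algorithm 1 is deterministic and stores*

$$O\big(BK^3\varepsilon^{-2}\log(2K/\varepsilon)\big)$$

*SVs. On every sequence $g_1,\dots,g_N\in\Sigma_1$,*

$$\operatorname{cost}\le\varepsilon\,\mathrm{OPT}_B(N).$$

The proof is in Appendix A.

**Remarks on Theorem 1**

- The updates may depend on the earlier models, as they do in SGD.
- The factor $B/\varepsilon^2$ is necessary on long streams. For distinct orthonormal updates, emptying the model every $B+1$ rounds gives $\mathrm{OPT}_B(N)\le N/\sqrt{B+1}$. With budget $M$, each $E_t$ has at most $2M+1$ nonzero coordinates, so the cost is at least $(N-M)/\sqrt{2M+1}$.

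The extra SVs are needed only for training.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/(8K)$. Run Algorithm 1 with the classifiers $w_{t+1}=z_t/(\lambda t)$, where $z_t$ is a closest point of $\Sigma_B$ to $m_t$. The learner stores $O(BK^2\varepsilon^{-2}\log(2K/\varepsilon))$ SVs and predicts with $B$. On every stream,*

$$\|z_t-v_t\|\le D_t:=\operatorname{dist}_B(v_t)+\varepsilon\,\mathrm{OPT}_B(t),$$

*and, for every $w\in\mathcal H$,*

$$\frac1N\sum_{t=1}^N\big(P_t(w_t)-P_t(w)\big)\le\frac{2(1+\ln N)}{\lambda N}+\frac3{\lambda N}\sum_{t=1}^{N-1}\frac{D_t}t.\tag{4.1}$$

The proof is in Appendix B.

**Remarks on Theorem 2**

- Suppose $\mathrm{OPT}_B(t)\le t\bar E^*$ for all $t$. With $\varepsilon=1/3$, the last term is at most $4\bar E^*/\lambda$. The corresponding term of Wang et al. (2012), for $\lambda\le4$, is $4\bar E/\lambda$, with the degradation of their own rule.
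- The benchmark has upper bounds that depend only on the inputs. For every subspace $V$ spanned by $B$ features, $\mathrm{OPT}_B(t)\le\sum_{s\le t}\operatorname{dist}(\Phi(x_s),V)$.

Two maintenance rules generally produce different gradients on the same data. For smooth losses we can compare the complete runs.

**Theorem 3.** *Let the loss $\ell(\cdot,y)$ be convex with a $\beta$-Lipschitz derivative, $\beta>0$. In (3.2), use $w_{t+1}=m_t/(\lambda t+\beta)$ and $g_t=-\ell'(\langle w_t,\Phi(x_t)\rangle,y_t)\Phi(x_t)$. Put*

$$\Gamma=1+(\beta/\lambda)\ln(1+\lambda N/\beta).$$

*With $\varepsilon=1/(1+2\Gamma)$, the rule of Theorem 1 costs no more than any budget-$B$ run on the same examples, even one planned offline.*

The proof is in Appendix B.

## 5 Hierarchical Maintenance for Multi-Class SVM

In multi-class BSGD, an SV contributes $\Phi(z)\otimes\alpha$ with $\alpha\in\mathbb R^c$. A nonzero update is $\Phi(x_t)\otimes(e_{y_t}-e_{r_t})$, where $r_t$ is the highest-scoring wrong class. Let $\Sigma_B$ consist of sums of $B$ contributions, and assume $\|\Phi(x)\|^2\le1/2$.

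Theorems 1 and 2 hold unchanged. Their proofs use only closure under scalars, property (3.1), the existence of closest points, and the fact that $-g_t$ is a loss subgradient of norm at most one.

For the linear kernel with freely placed SVs, $\Sigma_B$ is the set of matrices of rank at most $B$. The solver is then a singular value decomposition (SVD), and both algorithms run in polynomial time.

## 6 Budget Maintenance Strategies

### 6.1 Reduction at a Plateau

Let $0<\delta\le1$ and $J=\lceil(8/\delta)\ln(4/\delta)\rceil$. The following rule increases the size of the reduced set until its error stops falling.

> **Algorithm 2: Plateau reduction of $f$**
>
> 1. For $i=1,\dots,J+1$, let $h_i$ be a closest point of $\Sigma_{is}$ to $f$, and let $r_i=\|f-h_i\|$.
> 2. Return $h_i$ for the least $i\le J$ with $r_{i+1}^2\ge(1-\delta/4)r_i^2$.
> 3. If there is no such $i$, return $h_{J+1}$.

Only two consecutive $h_i$ need to be kept at a time.

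**Lemma 1.** *Algorithm 2 is an $(s,\delta)$-reducer with output in $\Sigma_{s(J+1)}$.*

*Proof.* Let $h$ be the output and fix $u\in\Sigma_s$. Put $\rho=f-h$ and $a=\|h-u\|$.

Suppose step 2 returns $h=h_i$. The subspace $V=\operatorname{span}\{h,u\}$ lies in $\Sigma_{(i+1)s}$ and contains $h+P_V\rho$. Hence

$$\|P_V\rho\|^2\le r_i^2-r_{i+1}^2\le\tfrac\delta4\|\rho\|^2.$$

Since $h-u\in V$,

$$\|f-u\|^2\ge a^2+\|\rho\|^2-\sqrt\delta\,a\|\rho\|\ge(1-\tfrac\delta2)a^2+\tfrac12\|\rho\|^2.$$

Multiplying by $1+\delta$ gives (3.3).

Otherwise $\|\rho\|\le e^{-J\delta/8}r_1\le(\delta/4)\|f-u\|$. Then $a\le(1+\delta/4)\|f-u\|$, and (3.3) follows from $(1+\delta/4)^2+\delta^2/32\le1+\delta$. ∎

For general kernels, a hard computation cannot be avoided. Let $A$ be a matrix and let $b$ be a combination of $B$ of its columns. Take $N$ orthogonal copies $(A_t,b_t)$. Let the features, suitably scaled, be all their columns together with the updates $g_t=b_t-b_{t-1}$, where $b_0=0$.

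Here $\mathrm{OPT}_B(N)=0$, so a competitive rule with budget $M<N$ must represent $b_N$ exactly. Some $g_s$ is absent from its representation. Adding together copies $s,\dots,N$ and discarding the others then expresses $b$ using at most $M$ columns of $A$. A polynomial-time version of Theorem 1 for all kernels would thus approximate the sparsest solution of a linear system within a polylogarithmic factor. This would give quasi-polynomial algorithms for NP (Amaldi and Kann, 1998).

### 6.2 Reduction through Tensor Trains

Let $k(x,x')=\exp(-\sigma\|x-x'\|^2)$. The examples lie in $[-R,R]^d$, while the competitor's SVs may lie anywhere in $\mathbb R^d$. The feature map is

$$\Phi(x)=\bigotimes_{i=1}^d\phi(x_i),\qquad \phi(\xi)=e^{-\sigma\xi^2}\Big(\frac{(2\sigma)^{j/2}\xi^j}{\sqrt{j!}}\Big)_{j\ge0}.$$

Let $\Pi$ keep the first $n=\lceil\max\{11\sigma R^2,\log_2(dN^2)\}\rceil$ coordinates of each factor. The squared coordinates of $\phi(\xi)$ are Poisson probabilities with mean $2\sigma\xi^2$. Each factor therefore loses squared norm at most $(2e\sigma R^2/n)^n\le2^{-n}$, and

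$$\|\Phi(x)-\Pi\Phi(x)\|\le1/N\qquad\text{on }[-R,R]^d.\tag{6.1}$$

The *$j$-th unfolding* of a tensor in $(\mathbb R^n)^{\otimes d}$ is the matrix whose rows are indexed by its first $j$ indices. If all unfoldings have rank at most $r$, the tensor can be stored as a tensor train with $O(dnr^2)$ numbers. Sums, contractions and a left-to-right sweep of truncated SVDs then take time polynomial in $d,n,r$ (Oseledets, 2011). We count arithmetic operations, with SVDs at their usual cost.

For $u\in\Sigma_B$, every unfolding of $\Pi u$ has rank at most $B$, however close its SVs are. Our reducer applies Algorithm 2 to each unfolding in turn, with matrix rank in place of the number of SVs and $\delta/(2d)$ in place of $\delta$.

**Theorem 4.** *Let $0<\varepsilon\le1$. For the Gaussian kernel and examples in $[-R,R]^d$, there is a deterministic maintenance rule with tensor-train models such that, on every stream,*

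$$\operatorname{cost}\le\varepsilon\,\mathrm{OPT}_B(N)+1.$$

*It satisfies (4.1) with $D_t=\varepsilon\,\mathrm{OPT}_B(t)+1$. Its memory, update time and prediction time are polynomial in $B,d,\sigma R^2,1/\varepsilon$ and $\log N$.*

The proof is in Appendix C.

### 6.3 Reduction from Samples

A good small classifier may exist even when the individual updates are hard to compress, for instance when noisy updates cancel only on average. With i.i.d. data we can reduce the expected gradient step directly.

Let $P=\mathbb EP_t$, let $w^*$ minimize $P$ over $\mathcal H$, and put $\operatorname{gap}(w)=P(w)-P(w^*)$.

**Theorem 5.** *Consider the Gaussian kernel and i.i.d. examples with inputs in $[-R,R]^d$. Let $\lambda,\varepsilon\in(0,1]$, and suppose that, for a known $\kappa$,*

$$\Pr\big(|y\langle w^*,\Phi(x)\rangle-1|\le\tau\big)\le\kappa\tau\qquad\text{for all }\tau>0.\tag{6.2}$$

*There is a one-pass algorithm that outputs a tensor-train model $\hat w$ with*

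$$\mathbb E\operatorname{gap}(\hat w)\le(1+\varepsilon)\inf_{u\in\Sigma_B}\operatorname{gap}(u)+C\sqrt{\frac{\ln N}N},$$

*where $C$ is polynomial in $B,d,\kappa,1/\lambda$ and $1/\varepsilon$. Its memory, time per example and prediction time are polynomial in these quantities, $\sigma R^2$ and $\log N$.*

The proof is in Appendix D.

The resources do not depend on how small the best budgeted gap is, and no condition is placed on the spectrum of the data. In contrast, worst-case bounds require a budget that grows as an inverse power of the target gap.

## 7 Relationship between Budget and Competitive Ratio

**Theorem 6.** *Let $B,L\ge1$ be integers.*

*(a) For every kernel on a finite input set, a deterministic online rule using a reduced set solver maintains models in $\Sigma_{2LB}$ with*

$$\operatorname{cost}\le4LN^{1/L}\,\mathrm{OPT}_B(N).$$

*Its auxiliary memory holds $O(LBK^2\log(2K))$ SVs.*

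*(b) If $N\ge32^{66L}B$, there is a kernel on a finite input set with the following property. For every randomized online rule with models in $\Sigma_{LB}$, even one with unlimited time and auxiliary memory, some fixed update sequence gives positive expected cost and*

$$\mathbb E\operatorname{cost}\ge\frac{(N/B)^{1/(66L)}}{2048\,L^{3/2}}\,\mathrm{OPT}_B(N).$$

The proof is in Appendix E.

For fixed $B$, a polylogarithmic ratio for all kernels therefore requires, and is attained with, a model larger by a factor $\Theta(\log N/\log\log N)$. Part (b) concerns accumulated degradation. It does not conflict with Theorem 2, whose classifier may move substantially between rounds.

## 8 Conclusion

Online maintenance can match the least degradation attainable offline with polylogarithmically more SVs, and a nearly logarithmic factor is necessary. For the Gaussian kernel on a box, tensor trains give such guarantees in polynomial time. Under the i.i.d. and margin assumptions, they also nearly match the best fixed budgeted classifier.

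The polynomial overheads are large, and we make no claim about practical speed. The exact factor needed for a constant ratio remains open between roughly $\log N$ and $\log^3N$. We also do not know whether the lower bound holds for the Gaussian kernel, or whether Theorems 4 and 5 can be achieved in polynomial time with SV expansions.

## Appendix

### A. Proof of Theorem 1

**Lemma 2.** *Run Algorithm 1 with $\delta\le1/(2K)$ on updates in $\Sigma_1$. Let $u_0,\dots,u_N\in\Sigma_B$ be arbitrary, and put $c_t=\|u_{t-1}+g_t-u_t\|$. Then*

$$\|m_t-v_t\|\le\sqrt{2K\delta}\sum_{s\le t}c_s,\qquad \operatorname{cost}\le2K\sqrt\delta\sum_{s\le N}c_s.$$

*Proof.* Pad the stream to length $2^K$ with zero updates and constant $u_t$. This can only increase the cost.

For a dyadic interval $I=(a,b]$, let $h_I$ be its summary. Put $v_I=\sum_{t\in I}g_t$ and $c_I=\sum_{t\in I}c_t$. Define the potential

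$$\psi_I=\big(\|h_I-v_I\|^2+c_I^2\big)^{1/2}.$$

At level zero, $\psi_I=c_I$.

The vectors $e_t=u_{t-1}+g_t-u_t$ lie in $\Sigma_{2B+1}$, and $v_I=u_b-u_a+\sum_{t\in I}e_t$. Choose $t\in I$ with probability $c_t/c_I$ and set

$$U=u_b-u_a+c_Ie_t/c_t.$$

If $c_I=0$, set $U=v_I$. In both cases $U\in\Sigma_{4B+1}$, $\mathbb EU=v_I$, and $V:=\mathbb E\|U-v_I\|^2\le c_I^2$.

Let $I',I''$ be the halves of $I$. Put $f=h_{I'}+h_{I''}$ and $\rho_I=\|f-h_I\|$. Averaging (3.3) over $u=U$ gives

$$\|h_I-v_I\|^2+V+\tfrac12\rho_I^2\le(1+\delta)\big(\|f-v_I\|^2+V\big).$$

This remains true when $V$ is increased to $c_I^2$. The triangle inequality in $\mathcal H\oplus\mathbb R$ then gives

$$\psi_I^2+\tfrac12\rho_I^2\le(1+\delta)(\psi_{I'}+\psi_{I''})^2.\tag{A.1}$$

By induction, $\psi_I^2\le(1+\delta)^Kc_I^2\le(1+2K\delta)c_I^2$. Thus $\|h_I-v_I\|\le\sqrt{2K\delta}\,c_I$. The intervals on the stack partition $(0,t]$, which proves the first claim.

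For the second claim, let $A_k$ and $C_k$ be the sums of $\psi_I$ and $\rho_I$ over level $k$, and let $c=\sum_tc_t$. Then $A_0=c$ and $c^2\le A_k^2\le2c^2$. By (A.1) and the triangle inequality in $\mathbb R^2$,

$$A_k^2+\tfrac12C_k^2\le(1+\delta)A_{k-1}^2.$$

Summing over $k$ yields

$$\tfrac12\sum_{k=1}^KC_k^2\le A_0^2-A_K^2+2K\delta c^2\le2K\delta c^2.$$

By Cauchy–Schwarz, $\operatorname{cost}\le\sum_kC_k\le2K\sqrt\delta\,c$. ∎

**Proof of Theorem 1.** Take the infimum in Lemma 2 over sequences with $u_0=0$. The stack holds $O(K)$ summaries, and Lemma 1 bounds the size of each. ∎

### B. Proofs of Theorems 2 and 3

**Lemma 3.** *If $w_1=0$ and $w_{t+1}=z_t/(\lambda t)$, where $\|z_t-v_t\|\le D_t\le2t$, then (4.1) holds.*

*Proof.* Put $Q_t(w)=\frac\lambda2\|w\|^2-\langle g_t,w\rangle$. Convexity of the loss gives $P_t(w_t)-P_t(w)\le Q_t(w_t)-Q_t(w)$.

The function $F_t=\sum_{s\le t}Q_s$ is minimized at $\bar w_{t+1}=v_t/(\lambda t)$, which has norm at most $1/\lambda$. With $\bar w_1=0$,

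$$\sum_tQ_t(\bar w_t)-\min F_N=\sum_t\big(F_t(\bar w_t)-F_t(\bar w_{t+1})\big)=\sum_t\frac{\|\lambda\bar w_t-g_t\|^2}{2\lambda t}\le\frac{2(1+\ln N)}\lambda.$$

Finally,

$$Q_{t+1}(w_{t+1})-Q_{t+1}(\bar w_{t+1})\le\frac{2D_t}{\lambda t}+\frac{D_t^2}{2\lambda t^2}\le\frac{3D_t}{\lambda t}.$$

Adding these bounds and dividing by $N$ proves the claim. ∎

**Proof of Theorem 2.** Lemma 2 gives $\|m_t-v_t\|\le(\varepsilon/2)\mathrm{OPT}_B(t)$. By the choice of $z_t$,

$$\|z_t-v_t\|\le\operatorname{dist}_B(v_t)+2\|m_t-v_t\|\le D_t\le2t.$$

Lemma 3 applies. ∎

**Proof of Theorem 3.** Let $C$ be our cost, and mark the other run by primes. Put $\beta_t=\beta/(\lambda(t-1)+\beta)\le1$, so that $\sum_t\beta_t\le\Gamma$.

The map $m_{t-1}\mapsto m_{t-1}+g_t$ is a unit gradient step on a convex $\beta_t$-smooth function, so it is nonexpansive. Hence $\|m_t-m_t'\|\le C+C'$ for all $t$, and $\|g_t-g_t'\|\le\beta_t(C+C')$.

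Use $(m_t')$ as an offline strategy for our updates. Theorem 1 gives

$$(1+2\Gamma)C\le\mathrm{OPT}_B(N)\le C'+\Gamma(C+C'),$$

so $C\le C'$. ∎

### C. Proof of Theorem 4

Let $f_0=f$, and let $f_j$ result from reducing the $j$-th unfolding of $f_{j-1}$. A truncated SVD projects the columns onto a subspace $V_j$ of their span. Thus $V_j\subseteq V_{j-1}\otimes\mathbb R^n$, where $V_0=\mathbb R$.

The corresponding projections of the whole tensor space are nested. Consequently the differences $f_{j-1}-f_j$ are mutually orthogonal, and the $j$-th unfolding of $f_{d-1}$ has rank at most $\dim V_j$.

Let $u$ be a sum of $s$ rank-one tensors. Its unfoldings have rank at most $s$, so Lemma 1 applies at every step. Iterating it gives

$$\|f_{d-1}-u\|^2+\tfrac12\sum_j\|f_{j-1}-f_j\|^2\le\big(1+\tfrac\delta{2d}\big)^d\|f-u\|^2\le(1+\delta)\|f-u\|^2.$$

By orthogonality, this is (3.3) for the dictionary of rank-one tensors. The output ranks are $O(sd\delta^{-1}\log(8d/\delta))$.

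Run Algorithm 1 on $\Pi g_t$ with this reducer and $\delta=\varepsilon^2/(4K^2)$. Applying $\Pi$ to a Gaussian offline strategy gives a rank-one strategy with the same budget and no greater cost. Lemma 2 therefore applies with the benchmark $\mathrm{OPT}_B$.

By (6.1), replacing $g_t$ with $\Pi g_t$ adds at most $1$ to the cost and to $\|m_t-v_t\|$. Lemma 3 gives (4.1). Each round uses at most $K$ sweeps on tensor trains of the stated ranks. ∎

### D. Proof of Theorem 5

**Lemma 4.** *Let $Z$ be a random tensor with mean $f$ and $\|Z\|\le1/\lambda$. Let $0<\delta\le1$, $\theta=\delta/(8d)$ and $r=B+\lceil B/\theta^2\rceil$. From at most $2dq$ independent copies of $Z$, one can compute a tensor $h$ with unfolding ranks at most $r$ and $\|h\|\le1/\lambda$ such that*

$$\mathbb E\|h-u\|^2\le(1+\delta)\|f-u\|^2+\xi,\qquad\xi=\frac{33Bd^2}{\delta\lambda^2\sqrt q},$$

*for every fixed $u$ with unfolding ranks at most $B$. If the copies are tensor trains of rank $O(r)$, the memory and time per copy are polynomial in $d,n,r$.*

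*Proof.* We construct subspaces $V_j\subseteq V_{j-1}\otimes\mathbb R^n$ for $j=1,\dots,d-1$, starting from $V_0=\mathbb R$. Let $\Pi_j$ project the first $j$ modes onto $V_j$, and put $a_j=\|\Pi_jf-u\|$.

Let $X$ be the $j$-th unfolding of $\Pi_{j-1}f$. For two fresh copies $Z,Z'$, let $Y,Y'$ be the corresponding unfoldings. The product $YY'^\top$ has conditional mean $XX^\top$ and Frobenius norm at most $\lambda^{-2}$. In a basis of $V_{j-1}\otimes\mathbb R^n$ it has at most $rn$ rows, and it is computed by contracting the two trains.

Let $H$ be the symmetrized average of $q$ such products. Then $\zeta=\|H-XX^\top\|_{\rm op}$ has mean at most $\lambda^{-2}q^{-1/2}$. Let $V_j$ be spanned by the top $r$ eigenvectors of $H$. If the available dimension is at most $r$, keep the whole space, so that $a_j=a_{j-1}$.

Otherwise, let $P$ project onto $V_j$, put $\rho=(I-P)X$, and let $U$ be the unfolding of $u$. Then

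$$a_j^2\le a_{j-1}^2+2\langle\rho,U\rangle.$$

The matrix $(I-P)U=(I-P)(U-PX)$ has rank at most $B$ and Frobenius norm at most $a_j$. Therefore

$$2\langle\rho,U\rangle\le2\sqrt B\,\|\rho\|_{\rm op}a_j\le\theta a_j^2+(B/\theta)\|\rho\|_{\rm op}^2.$$

Write $\mu_i$ for the eigenvalues of $H$ in decreasing order, and $s_r$ for the $r$-th singular value of $PX$. By the Eckart–Young theorem, $a_j^2\ge(r-B)s_r^2$. Hence

$$\|\rho\|_{\rm op}^2\le\mu_{r+1}+\zeta\le s_r^2+2\zeta\le\frac{a_j^2}{r-B}+2\zeta.$$

Combining the last three displays gives

$$(1-2\theta)a_j^2\le a_{j-1}^2+2B\zeta/\theta.$$

Finally, let $h$ be the average of $\Pi_{d-1}Z$ over $q$ fresh copies. Its conditional variance is at most $\lambda^{-2}/q$. Since $(1-2\theta)^{-d}\le1+\delta\le2$, the total additive error is at most $4dB/(\theta\lambda^2\sqrt q)+1/(\lambda^2q)\le\xi$. ∎

**Proof of Theorem 5.** Let $g(w)$ be the hinge update at $w$ on a random example. Then $G(w)=\lambda w-\mathbb Eg(w)$ is a subgradient of $P$.

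By (6.2), the margin of $w^*$ equals one with probability zero, so $G(w^*)=0$. The updates at $w$ and $w^*$ can differ only when that margin is within $\|w-w^*\|$ of one. Together with strong convexity, this gives

$$\|G(w)\|^2\le(\lambda+\kappa)^2\|w-w^*\|^2\le2\Lambda\operatorname{gap}(w),\qquad\Lambda=(\lambda+\kappa)^2/\lambda.\tag{D.1}$$

Set

$$\eta=\frac\varepsilon{4\Lambda},\qquad\delta=\frac{\eta\lambda}2,\qquad T=\Big\lceil\frac{\ln N}\delta\Big\rceil,\qquad q=\Big\lfloor\frac N{2dT}\Big\rfloor.$$

If $q=0$, output zero, whose gap is at most $1\le\sqrt{2dT/N}$.

Otherwise start from $w_1=0$. In stage $i=1,\dots,T$, obtain $w_{i+1}$ by applying Lemma 4, on fresh examples, to

$$Z=(1-\eta\lambda)w_i+\eta\,\Pi g(w_i).$$

Inductively, $\|Z\|\le1/\lambda$ and its ranks are at most $r+1$. Its conditional mean is $f_i=\Pi(w_i-\eta G(w_i))$. Output the average $\hat w$ of $w_1,\dots,w_T$ with weights proportional to $(1-\delta)^{T-i}$. Its ranks are at most $Tr$.

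Fix $u\in\Sigma_B$. We may assume $P(u)\le P(0)=1$, so $\|u\|^2\le2/\lambda$. Put $u'=\Pi u$. By (6.1), $\operatorname{gap}(u')\le\operatorname{gap}(u)+\sqrt{2/\lambda}/N$. Strong convexity and (D.1) give

$$\|f_i-u'\|^2\le(1-2\delta)\|w_i-u'\|^2-2\eta\big[(1-\varepsilon/4)\operatorname{gap}(w_i)-\operatorname{gap}(u')\big].$$

With $b_i=\mathbb E\|w_i-u'\|^2$, Lemma 4 implies

$$2\eta(1+\delta)\big[(1-\varepsilon/4)\mathbb E\operatorname{gap}(w_i)-\operatorname{gap}(u')\big]\le(1-\delta)b_i-b_{i+1}+\xi.$$

The weighted sum telescopes. By convexity and $(1-\delta)^T\le1/N$,

$$(1-\varepsilon/4)\,\mathbb E\operatorname{gap}(\hat w)\le\operatorname{gap}(u')+\frac1{2\eta}\Big(\frac2{\lambda N}+\xi\Big).$$

Use $q\ge N/(4dT)$ and take the infimum over $u$. ∎

### E. Proof of Theorem 6

**Part (a).** Let $b=\lfloor N^{1/L}\rfloor+1$. The base-$b$ expansion of $t$ partitions $(0,t]$ into the intervals

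$$\big(b^{j+1}\lfloor t/b^{j+1}\rfloor,\ b^j\lfloor t/b^j\rfloor\big],\qquad0\le j<L.$$

For each $j$, run a copy of Algorithm 1 with $\delta=1/(8K)$, restarting it at multiples of $b^{j+1}$. When an interval $I$ enters the partition, let $z_I$ be a closest point of $\Sigma_{2B}$ to the model of its copy. The rule's model is $\sum_Iz_I$.

Fix an offline strategy and use the notation of Appendix A. Since $\operatorname{dist}_{2B}(v_I)\le c_I$, Lemma 2 gives $\|z_I-v_I\|\le2c_I$. Each interval enters and leaves the partition at most once, so it contributes at most $4c_I$ to the cost. Each update belongs to at most $L(b-1)\le LN^{1/L}$ such intervals. ∎

**Part (b).** Set

$$n=\lceil B/2\rceil,\quad S=64L,\quad b=\lfloor(N/B)^{1/(66L)}\rfloor\ge32,\quad T=b^{S+2},\quad\eta=\frac1{66LbnT}.$$

Then $nT\le N$. For each of the $S$ scales $k=2,\dots,S+1$, divide $\{1,\dots,T\}$ into consecutive *$k$-blocks* of length $b^k$.

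*The kernel.* Take orthonormal vectors of two kinds: $a_\pi$, for nonempty binary strings $\pi$ of length at most $T$, and $f_{\omega,I}$, for $\omega\in\{0,1\}^T$ and blocks $I$. Put $a_\emptyset=0$. Write $\omega|s$ for the prefix of length $s$, and $\pi^-$ for $\pi$ without its last bit. The features are

$$G_\pi=a_\pi-a_{\pi^-},\qquad F_{\omega,s}=a_{\omega|s}-\eta\sum_I|I\cap[1,s]|\,f_{\omega,I}\quad(1\le s\le T).$$

Their *nodes* are $\pi$ and $\omega|s$, respectively. Use $n$ orthogonal copies of this system. All norms are at most two, and rescaling does not affect the ratio.

*The stream.* Draw independent uniform strings $\omega^1,\dots,\omega^n$. Phase $t\le T$ presents $G_{\omega^i|t}$ in copy $i$, for $i=1,\dots,n$. Any remaining updates are zero.

An offline strategy can hold $F_{\omega^i,t}$ in each copy at the end of phase $t$. It stores the next phase's updates until the last one arrives, using at most $2n-1\le B$ SVs. Each phase costs $\eta\sqrt{nS}$, so

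$$\mathrm{OPT}_B(N)\le8\eta T\sqrt{nL}.\tag{E.1}$$

*Free scales.* Let $e_t$ be the sum of the updates minus the online model, at the end of phase $t$. Then $\|e_t\|\le\operatorname{cost}$ and $\sum_t\|e_{t+1}-e_t\|\le\operatorname{cost}$. Fix a representation of each model with at most $LB\le2Ln$ features.

Consider copy $i$ and write $\pi_t=\omega^i|t$. The *age* of a feature is $t$ minus the length of the longest common prefix of its node and $\pi_t$. Call $(i,t,k)$ *free* if no feature used in this copy has age in $(b^{k-1},3b^k]$. Each feature excludes at most two scales. Hence at most a fraction $4L/S=1/16$ of all triples are not free.

Suppose $t>2b^k$. Let $I=(p-b^k,p]$ be the $k$-block two places before the one containing $t$, so that $b^k<t-p\le2b^k$. In a free triple, each feature is either *young*, of age at most $b^{k-1}$, or *old*, of age greater than $3b^k$.

For $\omega$ extending $\pi_p$, an old feature has no component along $f_{\omega,I}$. Indeed, if $F_{\omega,s}$ is old, then $s<p-b^k$. A young $F_{\omega,s}$ has component $-\eta b^k$, and its string $\omega$ extends $\pi_{t-b^{k-1}}$. Thus, in a free triple,

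$$\omega\text{ extends }\pi_p\text{ but not }\pi_{t-b^{k-1}}\quad\Longrightarrow\quad\langle e_t,f_{\omega,I}\rangle=0.\tag{E.2}$$

Let $\chi$ sum the coordinates $a_\pi$ over all $\pi$ extending $\pi_p$. It equals one on the sum of the updates and on each young $F$ feature. It vanishes on old features and on young $G$ features. Consequently,

$$\sum_{\omega\text{ extending }\pi_p}\langle e_t,f_{\omega,I}\rangle=\eta b^k\big(1-\chi(e_t)\big).\tag{E.3}$$

Define the *witness* of the triple to be a string with the largest term in this sum, breaking ties in a fixed order. It is determined by the end of phase $t$.

*Good triples.* Put $t'=t+2b^{k-1}$. Call $(i,t,k)$ *good* if:

1. $t>2b^k$, and $t,t'$ lie in the same $k$-block;
2. both $(i,t,k)$ and $(i,t',k)$ are free;
3. copy $i$ uses at most $16L$ features at time $t$;
4. the witness does not extend $\pi_{t+b^{k-1}}$.

For a uniformly random triple, the first condition excludes probability at most $4/b\le1/8$. The second and third each exclude at most a further $1/8$. The fourth excludes at most $2^{-b}\le1/8$, because future bits are independent of the witness. A triple is therefore good with probability at least $1/2$.

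Let $n_{t,k}$ count the copies for which $(i,t,k)$ is good. We claim that, for every $k$ and every outcome,

$$\operatorname{cost}\ge\frac{\eta b}{64L\sqrt n}\sum_tn_{t,k}.\tag{E.4}$$

If $\operatorname{cost}>1/(66L)$, this follows from the choice of $\eta$.

Otherwise, in a good triple, $\chi(e_t)$ is a sum of at most $32L+1$ nonzero coordinates, so $|\chi(e_t)|\le1/2$. By (E.3), the witness coordinate of $e_t$ is at least $\eta b^k/(32L)$. By (E.2) at time $t'$, the same coordinate of $e_{t'}$ is zero. Since the copies are orthogonal,

$$\|e_{t'}-e_t\|\ge\frac{\eta b^k}{32L}\sqrt{n_{t,k}}\ge\frac{\eta b^k}{32L\sqrt n}\,n_{t,k}.$$

Summing over $t$ with $t'\le T$ counts each phase's cost at most $2b^{k-1}$ times, which proves (E.4).

Averaging (E.4) over $k$ and all randomness gives $\mathbb E\operatorname{cost}\ge\eta bT\sqrt n/(128L)$. Some fixed stream attains this bound. Comparing it with (E.1) gives the ratio $b/(1024L^{3/2})$, and $b\ge\frac12(N/B)^{1/(66L)}$. ∎
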